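\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\wt}{wt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tz}{\tilde z}

\title{A Dichotomy for the Slater Margin of Facially Reduced Semidefinite Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricting a semidefinite programming (SDP) relaxation of a discrete problem to the affine hull of the feasible set restores Slater's condition, but all Slater points may still be exponentially close to singular. We determine which types of constraints allow this. Fix a finite constraint language over a finite domain in which variables may be fixed. If the language has a weak near-unanimity polymorphism, then every reduced SDP relaxation of every feasible instance with $n$ variables has a feasible matrix with least eigenvalue at least $\exp(-O(\log^3 n))$. Such a matrix, and a sparse facial range vector, can be computed in polynomial time. For every other language, the best least eigenvalue can be $2^{-\Omega(n)}$. The dividing line for conditioning is therefore that of the Bulatov--Zhuk dichotomy, and no complexity assumption is involved. The positive bound extends to moment matrices of every fixed order. We also show that the affine facial reduction of Hu and Yang, applied at a fixed Sherali--Adams level, restores Slater's condition on all instances exactly for the languages of bounded width.
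\end{abstract}

\section{Introduction}

Many discrete optimization problems consist of a difficult objective function and constraints of a few fixed types, such as clauses, precedence relations or parity conditions. Their semidefinite programming (SDP) relaxations often fail Slater's condition, because the feasible set $F$ satisfies linear equations that are not visible in the formulation. Facial reduction (FR) \cite{BW} removes this degeneracy. In particular, restricting a relaxation to the face determined by $\aff F$ makes it strictly feasible \cite{Tuncel}. Hu and Yang \cite{HY} introduced \emph{affine FR}, which uses the affine hull of a linear programming (LP) relaxation $P$ instead, and restores Slater's condition when $\aff P=\aff F$. Hu and Xu \cite{HX} construct the face from feasible solutions.

The purpose of these methods is a well-conditioned SDP. As Hu and Yang point out, strict feasibility is not enough for this. A Slater point is of little use if its least eigenvalue is below the working precision, and $0/1$ polytopes can be exponentially flat inside their affine hulls \cite{AV}. This raises two questions. For which constraints does facial reduction leave a Slater point far from the boundary? For which constraints does an LP find the right face?

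Earlier work mostly concerns finding the face. Computing the equations valid on $F$ is an ideal membership problem, studied by constraint type in \cite{Mas19,BR}. A recent preprint \cite{IMP} solves it in polynomial time, in every fixed degree, for all languages with a Taylor polymorphism, or equivalently a weak near-unanimity (WNU) polymorphism. Less is known about conditioning. The eigenvalue estimates in \cite{RW,GPS,Mas26} come from the integrality of a scaled moment matrix. They have the form $2^{-\mathrm{poly}(n)}$, even for the Min-closed systems treated in \cite{Mas26}. The closest result to our positive bound that we know is the quasi-polynomial inclusion--exclusion formula of Goaoc et al.\ \cite{GMPST}, which concerns the single operation of set intersection; see Remark~\ref{rem:mobius}.

We answer both questions. Our main result, Theorem~\ref{thm:main}, shows that a feasible set closed under any WNU operation yields a Slater point with least eigenvalue at least $\exp(-O(\log^3n))$. The constant depends only on the size of the domain. The same theorem shows that every language without such an operation has instances whose Slater points are all exponentially close to singular. Theorem~\ref{thm:lp} identifies bounded width as the exact condition under which affine FR succeeds. Both results use an explicit description of the face, which is derived in Section~\ref{sec:pair}.

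\paragraph{Notation.} We write $[n]=\{1,\ldots,n\}$, and $\mathbb S^k_+$ for the cone of positive semidefinite matrices of order $k$. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$. For a real function $f$ on a finite set, $\|f\|$ is the maximum of $|f|$. The field with $p$ elements is $\Fp$. Constants in $O(\cdot)$ depend only on the domain size, or on the language when one has been fixed.

\section{Preliminaries}

\subsection{SDP relaxations for finite-domain problems}

Let $D$ be a set with $q\ge2$ elements, let $n\ge2$, and let $X\subseteq D^n$ be nonempty. For $x\in X$, put $z_{ia}(x)=1$ if $x_i=a$ and $z_{ia}(x)=0$ otherwise. Write $\tz(x)=(1,z(x))$, and define
\[
F:=\{z(x)\mid x\in X\}\subseteq\{0,1\}^{nq},\qquad F_1:=\{\tz(x)\tz(x)^T\mid x\in X\}.
\]
For $q=2$, this is a binary program in which each variable is listed with its complement. As in \cite{HY}, an \emph{SDP relaxation} is a set $L\cap\mathbb S_+^{nq+1}$, where $L$ is any polyhedron containing $F_1$.

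\subsection{Facial reduction and the Slater margin}

Let $\cH:=\spn\{\tz(x)\mid x\in X\}$ and $r:=\dim\cH=\dim F+1$. A \emph{facial range vector} is a matrix $V$ whose columns form a basis of $\cH$. The \emph{reduced relaxation} is $\{R\in\mathbb S^r_+\mid VRV^T\in L\}$. We define the \emph{Slater margin} of $F$ by
\[
\sigma(F):=\max_{Y\in\conv F_1}\ \min\{u^TYu\mid u\in\cH,\ \|u\|_2=1\}.
\]
If $V$ has orthonormal columns, then every reduced relaxation contains a matrix $\hat R\succeq\sigma(F)I$. No larger number has this property, since $L=\conv F_1$ is allowed. For a general $V$, the guarantee becomes $\hat R\succeq\sigma(F)\|V\|_2^{-2}I$.

The margin controls the effect of numerical error. Suppose that $V$ has orthonormal columns and a solver returns $R\succeq-\varepsilon I$ with $VRV^T\in L$. Moving a fraction $\varepsilon/(\varepsilon+\sigma(F))$ of the way from $R$ to $\hat R$ gives an exactly feasible matrix.

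\subsection{Constraint languages}

A \emph{constraint language} $\Gamma$ is a finite set of relations on $D$. An \emph{instance} requires specified tuples of the variables $x_1,\ldots,x_n$, called \emph{scopes}, to lie in specified relations of $\Gamma$. Its solution set is $X$.

\begin{assumption}
Every language contains equality and the unary relations $\{a\}$ for $a\in D$.
\end{assumption}

A set $X\subseteq D^n$ is \emph{closed} under $w:D^k\to D$ if applying $w$ coordinatewise to $k$ members of $X$ always gives a member of $X$. If all relations of $\Gamma$ are closed under $w$, then $w$ is a \emph{polymorphism} of $\Gamma$, and all solution sets are closed under $w$. An operation of arity $k\geq2$ is \emph{idempotent} if $w(a,\ldots,a)=a$ for all $a$. It is \emph{cyclic} if it is invariant under cyclic shifts of its arguments. It is a \emph{WNU operation} if it is idempotent and
\[
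w(b,a,\ldots,a)=w(a,b,a,\ldots,a)=\cdots=w(a,\ldots,a,b)\quad\text{for all }a,b\in D.
\]
Sets closed under a WNU operation include the solution sets of Horn formulas, of $2$-SAT formulas, of linear systems over finite abelian groups, and of bounded integer systems with two variables per inequality. Optimizing over such sets is NP-hard in general.

We use the following results.
\begin{enumerate}
\item[(F1)] A set closed under a WNU operation on $D$ is closed under an idempotent cyclic operation of prime arity, obtained from the former by composition \cite{BK}.
\item[(F2)] If $\Gamma$ has a WNU polymorphism, then feasibility of its instances can be decided in polynomial time \cite{Bulatov,Zhuk}. Solutions can then be found by fixing variables.
\item[(F3)] If $\Gamma$ has no WNU polymorphism, then there are disjoint nonempty sets $D^0,D^1\subseteq D$ with the following property. For every nonempty $C\subseteq\{0,1\}^k$, the relation $\bigcup_{b\in C}D^{b_1}\times\cdots\times D^{b_k}$ is a projection of the solution set of an instance of $\Gamma$; see \cite{MM,ZhukS,BKW}.
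\end{enumerate}

\section{Pairwise FR}\label{sec:pair}

This section describes the face when $X$ is closed under a WNU operation. A cyclic polymorphism of prime arity and feasibility tests are already used in \cite{IMP} to compute the valid equations. We claim no priority for that computation or for the qualitative description of $\aff F$ below. We give full proofs because Section~\ref{sec:margin} needs the precise form of Lemmas~\ref{lem:basis} and~\ref{lem:glue}.

\subsection{The pairwise FR procedure}

Let $D_i:=\{x_i\mid x\in X\}$. Let $E_i\subseteq\R^X$ be the space of functions that depend only on $x_i$, and put $E:=\sum_iE_i$. Thus $E$ consists of the affine functions of $z(x)$, and $\dim E=r$. The procedure has three steps.

\begin{enumerate}
\item \textbf{Find the feasible pairs.} For $i\ne j$, form the bipartite graph $G_{ij}$ with sides $D_i$ and $D_j$ and edges $(x_i,x_j)$, $x\in X$.
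\item \textbf{Write down the equations.} These are
\begin{equation}\label{eq:pair}
\sum_{a\in D}z_{ia}=1,\qquad z_{ia}=0\ \ (a\notin D_i),\qquad \sum_{a\in A}z_{ia}=\sum_{b\in A'}z_{jb},
\end{equation}
where $A\subseteq D_i$ and $A'\subseteq D_j$ are the two sides of a connected component of $G_{ij}$.
\item \textbf{Choose the reduced variables.} List the functions $y=\sum_{a\in A}z_{ia}$ for $i\in[n]$ and $A\subseteq D_i$, in decreasing order of $|\{j\mid y\in E_j\}|$. Keep each function that is independent of those already kept. Call the result $y=(y_1,\ldots,y_r)$, and define $V$ by $\tz(x)=Vy(x)$ for $x\in X$.
\end{enumerate}

\begin{thm}\label{thm:pair}
If $X$ is closed under a WNU operation, then \eqref{eq:pair} defines $\aff F$. The matrix $V$ is a facial range vector with at most $q$ nonzero entries in each row, each of absolute value at most $q!$. For fixed $q$, it can be computed from the graphs $G_{ij}$ in polynomial time.
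\end{thm}

In particular, $\|V\|_2^2=O(n)$, and the substitution $Y=VRV^T$ increases the number of nonzero entries of a constraint matrix by a factor of at most $q^2$.

\begin{ex}
The sets $\{000,011,101,110\}$ and $\{100,010,001\}$ both have connected graphs $G_{ij}$. The first is closed under $a+b+c \bmod 2$, and it is full-dimensional in $\R^3$, as the theorem predicts. The second satisfies $x_1+x_2+x_3=1$, so it is not closed under any WNU operation.
\end{ex}

\subsection{A basis adapted to all congruences}

For the next two lemmas, $X$ is any nonempty finite set with an idempotent cyclic operation $w:X^p\to X$ of prime arity $p$. A \emph{congruence} is an equivalence relation $\theta$ on $X$ such that replacing one argument of $w$ by an equivalent element gives an equivalent value. The equivalence relation $\theta\vee\beta$ generated by two congruences is again a congruence. Let $E_\theta$ be the space of functions that are constant on the classes of $\theta$. Then $E_\theta\cap E_\beta=E_{\theta\vee\beta}$. Put
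\[
E_\theta^-:=\sum_{\beta\supsetneq\theta}E_\beta ,
\]
where $\beta$ ranges over congruences.

\begin{lem}\label{lem:basis}
For each congruence $\theta$ there is a set $B_\theta$ of indicator functions of $\theta$-classes such that the disjoint union $B$ of these sets is a basis of $\R^X$, and $\bigcup_{\beta\supseteq\theta}B_\beta$ is a basis of $E_\theta$ for every $\theta$.
\end{lem}

\begin{proof}
We first work over $\Fp$. Extend $w$ multilinearly to the space of formal sums $u=\sum_xu_xx$. In the expansion of $w(u,\ldots,u)$, the nonconstant tuples form cyclic orbits of size $p$, and the terms in an orbit are equal. Hence
\begin{equation}\label{eq:frob}
w(u,\ldots,u)=\sum_xu_x^p\,x=u .
\end{equation}
Call a subspace an \emph{ideal} if it contains $w(u_1,\ldots,u_p)$ whenever it contains one of the $u_s$. Intersections of ideals are ideals. The annihilator of $E_\theta$ is spanned by the differences of $\theta$-equivalent elements, so it is an ideal.

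Let $K,J,J'$ be ideals, and let $u\in(K+J)\cap(K+J')$. Choose $b\in J$ and $c\in J'$ congruent to $u$ modulo $K$. By \eqref{eq:frob}, $u$ is congruent modulo $K$ to $w(b,c,u,\ldots,u)\in J\cap J'$. Thus $(K+J)\cap(K+J')=K+(J\cap J')$. Iterating and taking annihilators gives
\begin{equation}\label{eq:dist}
E_\theta\cap\sum_{\beta}E_\beta=\sum_\beta E_{\theta\vee\beta}
\end{equation}
over $\Fp$, for any set of congruences $\beta$.

Choose class indicators $B_\theta$ that form a basis of $E_\theta$ modulo $E_\theta^-$. By downward induction, $\bigcup_{\beta\supseteq\theta}B_\beta$ spans $E_\theta$. Suppose that $\sum_\beta f_\beta=0$ with $f_\beta\in\spn B_\beta$ not all zero, and take $\theta$ minimal with $f_\theta\ne0$. Every other $\beta$ with $f_\beta\neq0$ satisfies $\theta\vee\beta\supsetneq\theta$. By \eqref{eq:dist}, $f_\theta\in E_\theta^-$, a contradiction. Since equality is a congruence, this proves the lemma over $\Fp$.

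Finally, $0/1$ vectors that are independent over $\Fp$ are independent over $\R$. Over both fields, $\dim E_\theta$ is the number of $\theta$-classes. The same sets therefore work over $\R$.
\end{proof}

All spaces are real from now on.

\begin{lem}\label{lem:glue}
Let $\theta_1,\ldots,\theta_k$ be congruences, and let $\lambda_i$ be a linear functional on $E_{\theta_i}$. If $\lambda_i$ and $\lambda_j$ agree on $E_{\theta_i}\cap E_{\theta_j}$ for all $i,j$, then there are real numbers $c_x$ such that $\lambda_i(f)=\sum_xc_xf(x)$ for all $i$ and all $f\in E_{\theta_i}$.
\end{lem}

\begin{proof}
For $b\in B$, set $\lambda(b)=\lambda_i(b)$ if $b\in E_{\theta_i}$, and $\lambda(b)=0$ if there is no such $i$. This is well defined. Its linear extension to $\R^X$ agrees with $\lambda_i$ on a basis of $E_{\theta_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
By (F1), the lemmas apply to $X$. Let $\theta_i$ be the congruence of having equal $i$-th coordinates, so that $E_{\theta_i}=E_i$. The equations \eqref{eq:pair} hold on $F$. Conversely, let $z$ satisfy them. Identify $f\in E_i$ with a function on $D_i$, and set $\lambda_i(f)=\sum_{a\in D_i}f(a)z_{ia}$. The space $E_i\cap E_j$ is spanned by the indicators of the components of $G_{ij}$, so $\lambda_i$ and $\lambda_j$ agree on it. Lemma~\ref{lem:glue} gives $z=\sum_xc_xz(x)$ with $\sum_xc_x=1$. Hence $z\in\aff F$.

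Give each listed function $y$ the value $|\{j\mid y\in E_j\}|$. A basis of $E$ taken from the list has total value at most $\sum_j\dim E_j$, with equality exactly when it contains a basis of every $E_j$. The basis $B\cap E$ is taken from the list and attains equality. Step 3 is the matroid greedy algorithm, so it also attains equality.

Consequently, each $z_{ia}$ with $a\in D_i$ is a combination of the $|D_i|$ basis functions in $E_i$. The coefficients are entries of the inverse of a $0/1$ matrix of order at most $q$, and so are bounded by $(q-1)!$. The constant function is $\sum_az_{1a}$. This gives the bounds on $V$. The vectors $y(x)$ span $\R^r$, so the range of $V$ is $\cH$. All tests in Step 3 are linear algebra modulo \eqref{eq:pair}.
\end{proof}

\section{A Dichotomy for the Slater Margin}\label{sec:margin}

The following theorem is our main result.

\begin{thm}\label{thm:main}
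For every $q$ there is a constant $C_q$ such that the following statements hold.
\begin{enumerate}
\item If a nonempty set $X\subseteq D^n$ is closed under a WNU operation, then
\[
\sigma(F)\ \ge\ \exp(-C_q\log^3n).
\]
\item If $\Gamma$ has a WNU polymorphism, then for every feasible instance one can find $r$ solutions in polynomial time such that the average of their lifted matrices satisfies this eigenvalue bound on $\cH$.
\item If $\Gamma$ has no WNU polymorphism, then there is $c>0$ and there are feasible instances with arbitrarily large $n$ and $O(n)$ constraints such that $\sigma(F)\le2^{-cn}$. There are also feasible instances of this size for which $\aff F$ is not defined by equations that each involve fewer than $cn$ of the variables $x_i$.
\end{enumerate}
\end{thm}

The proof occupies the rest of this section. The central step is Lemma~\ref{lem:decomp}: an affine function that is bounded on $F$ can be written with small coefficients. We extract these coefficients by composing the function with maps $X\to X$, which cannot increase its maximum. Until Subsection~\ref{sec:lower}, $X$ is closed under an idempotent cyclic operation $w$ of prime arity, as provided by (F1).

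\subsection{Operators obtained from the polymorphism}

Let $M$ be the smallest set of maps $X\to X$ that contains the identity and the constant maps and is closed under pointwise application of $w$. Every $\pi\in M$ respects every congruence. In particular, $\pi$ acts coordinatewise through maps $\pi_i:D_i\to D_i$. Put $\pi^*f:=f\circ\pi$. Let $\cA$ be the algebra of all linear operators on $\R^X$ that map every $E_\theta$ into itself. Then $\pi^*\in\cA$.

\begin{lem}\label{lem:dense}
The operators $\pi^*$, $\pi\in M$, span $\cA$.
\end{lem}

\begin{proof}
Let $\Phi\in\cA$. We apply Lemma~\ref{lem:glue} to the set $M$ with the pointwise operation $w$. For $x\in X$, having the same value at $x$ is a congruence of $M$. Since $M$ contains the constants, each function that is constant on its classes has the form $\pi\mapsto f(\pi(x))$ for a unique $f\in\R^X$. Let $\lambda_x$ assign the number $(\Phi f)(x)$ to this function.

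Suppose that $f(\pi(x))=g(\pi(x'))$ for all $\pi\in M$. The constant maps show that $f=g$. Let $\theta$ be the equivalence relation generated by the pairs $(\pi(x),\pi(x'))$. These pairs form a reflexive relation closed under $w$, so $\theta$ is a congruence. It contains $(x,x')$, and $f\in E_\theta$. Hence $\Phi f\in E_\theta$, and $(\Phi f)(x)=(\Phi g)(x')$.

Thus $\lambda_x$ and $\lambda_{x'}$ agree where both are defined. Lemma~\ref{lem:glue} gives numbers $c_\pi$ with $(\Phi f)(x)=\sum_\pi c_\pi f(\pi(x))$ for all $f$ and $x$.
\end{proof}

An \emph{expression} is a formula built from the operators $\pi^*$ by sums, products and rational scalar multiples. Its \emph{size} is its number of symbols. Its \emph{weight} $\wt$ is the number obtained by replacing each $\pi^*$ by $1$ and each scalar by its absolute value. Since $\|\pi^*f\|\le\|f\|$, every expression $\Phi$ satisfies
\begin{equation}\label{eq:wt}
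\|\Phi f\|\le\wt(\Phi)\,\|f\| .
\end{equation}

Let $\Theta$ be the set of congruences that contain at least one of the coordinate congruences $\theta_i$. Each has at most $q$ classes, $|\Theta|\le q^qn$, and $E=\sum_{\theta\in\Theta}E_\theta$. For $\theta\in\Theta$, put $Q_\theta:=E_\theta/E_\theta^-$. Let $\rho_\theta(\Phi)$ be the matrix of the operator that $\Phi\in\cA$ induces on $Q_\theta$, in the basis $B_\theta$. Each $\rho_\theta$ is an algebra homomorphism. The matrix $\rho_\theta(\pi^*)$ is determined by a self-map of at most $q$ classes and a $0/1$ basis of $E_\theta$. It therefore belongs to a finite set of rational matrices that depends only on $q$.

These matrices need not commute. We obtain scalars from them by Formanek's theorem \cite{Formanek}: for each $d\ge1$ there is a polynomial $c_d$ in noncommuting variables, with integer coefficients and no constant term, whose values on real $d\times d$ matrices are scalar matrices and are not all zero.

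\begin{lem}\label{lem:select}
Let $\alpha,\beta\in\Theta$ be distinct, and let $d=\dim Q_\beta\ge1$. There is an expression $S_{\alpha\beta}$ of size and weight $O(1)$ such that
\[
\rho_\alpha(S_{\alpha\beta})=0,\qquad\rho_\beta(S_{\alpha\beta})=I,\qquad\rho_\gamma(S_{\alpha\beta})\in\{0,I\}\ \text{ for all $\gamma\in\Theta$ with }\dim Q_\gamma=d.
\]
\end{lem}

\begin{proof}
Fix rational matrices $A_1,\ldots,A_k$, depending only on $d$, with $c_d(A_1,\ldots,A_k)\ne0$. Consider the operator that acts as $A_s$ on $\spn B_\beta$ and sends all other elements of $B$ to zero. By Lemma~\ref{lem:basis}, it belongs to $\cA$. By Lemma~\ref{lem:dense}, the pair $(0,A_s)$ is therefore a linear combination of the distinct pairs $(\rho_\alpha(\pi^*),\rho_\beta(\pi^*))$.

For given $q$, only finitely many linear systems of this kind can occur. Fix one rational solution of each, and choose one map $\pi$ for each pair. This gives expressions $\Phi_s$ with $\rho_\alpha(\Phi_s)=0$ and $\rho_\beta(\Phi_s)=A_s$. They have $O(1)$ terms, with coefficients from a finite set that depends only on $q$.

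Put $\Psi=c_d(\Phi_1,\ldots,\Phi_k)$. Then $\rho_\alpha(\Psi)=0$ and $\rho_\beta(\Psi)\neq0$. Whenever $\dim Q_\gamma=d$, the matrix $\rho_\gamma(\Psi)$ is scalar, and the scalar lies in a finite set $\Lambda\subseteq\mathbb Q$ that depends only on $q$. Take $S_{\alpha\beta}=g(\Psi)$, where $g$ is a fixed rational polynomial with $g(0)=0$ and $g=1$ on $\Lambda\setminus\{0\}$.
\end{proof}

The product of all the operators $I-S_{\alpha\beta}$ separates $Q_\alpha$ from the other quotients, but its weight is exponential. We shorten it with the isolation argument behind the probabilistic polynomial for OR \cite{ABFR}.

\begin{lem}\label{lem:isolate}
For each $\alpha\in\Theta$ there is an expression $Z_\alpha$ of polynomial size and weight $\exp(O(\log^3n))$ such that $\rho_\alpha(Z_\alpha)=I$ and $\rho_\gamma(Z_\alpha)=0$ for all $\gamma\in\Theta\setminus\{\alpha\}$.
\end{lem}

\begin{proof}
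For $d\in[q]$, let $\Theta_d=\{\beta\in\Theta\setminus\{\alpha\}\mid\dim Q_\beta=d\}$. For $\gamma\in\Theta_d$, put
\[
N_\gamma:=\{\beta\in\Theta_d\mid\rho_\gamma(S_{\alpha\beta})=I\}.
\]
This set contains $\gamma$. Say that $J\subseteq\Theta_d$ \emph{isolates} $\gamma$ if $|J\cap N_\gamma|=1$.

Suppose that $2^{s-1}<|N_\gamma|\le2^s$, and include each element in $J$ independently with probability $2^{-s-1}$. With $\nu=|N_\gamma|2^{-s-1}\in(1/4,1/2]$, the probability that $J$ isolates $\gamma$ is at least $\nu(1-\nu)\ge3/16$. So among any collection of congruences $\gamma$ with the same $d$ and $s$, some $J$ isolates a fraction of at least $3/16$. Repeating on those that remain, $O(\log n)$ sets isolate them all. There are $O(\log n)$ pairs $(d,s)$. Hence $O(\log^2n)$ sets $J$ isolate every $\gamma\neq\alpha$ with $Q_\gamma\ne0$. Define
\[
Z_\alpha:=\prod_J\Big(I-\sum_{\beta\in J}S_{\alpha\beta}\Big),
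\]
with the factors in any order. The map $\rho_\alpha$ sends every factor to $I$. If $J$ isolates $\gamma$, then $\rho_\gamma$ sends the corresponding factor to $0$. Each factor has size and weight $O(n)$.
\end{proof}

\subsection{Bounded functions have small coefficients}

\begin{lem}\label{lem:decomp}
There are expressions $\Pi_\alpha$, $\alpha\in\Theta$, of polynomial size and total weight $\kappa\le\exp(O(\log^3n))$ such that $\Pi_\alpha E\subseteq E_\alpha$ and $\sum_\alpha\Pi_\alpha$ is the identity on $E$. Consequently, every $f\in E$ can be written as
\begin{equation}\label{eq:decomp}
f=\sum_{i=1}^nf_i,\qquad f_i\in E_i,\qquad\sum_{i=1}^n\|f_i\|\le\kappa\|f\|.
\end{equation}
\end{lem}

\begin{proof}
Write $|\theta|$ for the number of classes of $\theta$. Let $E^{(t)}$ be the sum of the spaces $E_\theta$ with $\theta\in\Theta$ and $|\theta|\le t$. Then $E^{(0)}=0$ and $E^{(q)}=E$. Moreover, $E_\theta^-\subseteq E^{(t-1)}$ whenever $\theta\in\Theta$ and $|\theta|\le t$.

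For $\gamma\neq\alpha$, Lemma~\ref{lem:isolate} gives $Z_\alpha E_\gamma\subseteq E_\gamma^-$. Thus $Z_\alpha$ maps $E^{(t)}+E_\alpha$ into $E^{(t-1)}+E_\alpha$, and so $Z_\alpha^qE\subseteq E_\alpha$. Put
\[
T_t:=I-\sum_{\alpha\in\Theta,\ |\alpha|=t}Z_\alpha^q .
\]
If $|\gamma|=t$, then $\rho_\gamma(T_t)=0$. Since $T_t$ also preserves $E^{(t-1)}$, it maps $E^{(t)}$ into $E^{(t-1)}$. Therefore $T_1\cdots T_q$ vanishes on $E$.

For $|\alpha|=t$, define $\Pi_\alpha:=Z_\alpha^qT_{t+1}\cdots T_q$. This operator maps $E$ into $E_\alpha$, and
\[
\sum_\alpha\Pi_\alpha=\sum_{t=1}^q(I-T_t)T_{t+1}\cdots T_q=I-T_1\cdots T_q .
\]
The bounds on size and weight follow because $q$ is fixed and $|\Theta|=O(n)$. Each $E_\alpha$ lies in some $E_i$. Grouping the terms $\Pi_\alpha f$ accordingly and using \eqref{eq:wt} gives \eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $x^1,\ldots,x^r\in X$ have linearly independent vectors $\tz(x^s)$. Let $g_1,\ldots,g_r\in E$ be the dual basis, so that $g_s(x^t)$ is $1$ for $s=t$ and $0$ otherwise. Put
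\[
K:=\max_s\|g_s\|,\qquad\hat Y:=\frac1r\sum_{s=1}^r\tz(x^s)\tz(x^s)^T .
\]
Take a unit vector $u\in\cH$, and let $f(x)=u^T\tz(x)$. Decompose $f$ as in \eqref{eq:decomp}. Define $v$ by $v_{ia}=f_i(a)$ for $a\in D_i$, with all other entries zero. Then $v^T\tz(x)=f(x)$ on $X$, so $u$ is the orthogonal projection of $v$ onto $\cH$. Hence $1\le\|v\|_2\le\sqrt q\,\kappa\|f\|$. On the other hand, $f=\sum_sf(x^s)g_s$ gives
\[
\|f\|\le K\sum_s|f(x^s)|\le Kr\,(u^T\hat Yu)^{1/2}.
\]
Combining the two estimates, we obtain
\begin{equation}\label{eq:margin}
u^T\hat Yu\ \ge\ \frac1{q\,\kappa^2K^2r^2}.
\end{equation}
By Cramer's rule, replacing $x^s$ by $x$ multiplies $\Delta:=\det[y(x^1),\ldots,y(x^r)]$ by $g_s(x)$. Points that maximize $|\Delta|$ therefore have $K=1$. Since $r\le nq$, the claim follows.
\end{proof}

The bound extends to every fixed degree.

\begin{cor}\label{cor:degree}
Fix $q$ and $d\geq1$, and let $X$ be closed under a WNU operation. There is a number $K_n=\exp(O(\log^3n))$ with the following properties.
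\begin{enumerate}
\item Every polynomial $f(z)$ of degree at most $d$ agrees on $F$ with a polynomial of degree at most $d$ whose coefficients have absolute sum at most $K_n\max_F|f|$.
\item If $f$ agrees on $F$ with a sum of squares of polynomials of degree at most $d$, then it has such a representation with a positive semidefinite Gram matrix of trace at most $K_n\max_Ff$.
\end{enumerate}
\end{cor}

\begin{proof}
Replace each $x\in X$ by the list of its $n^d$ subtuples $(x_{i_1},\ldots,x_{i_d})$. The resulting set is closed under a WNU operation on $D^d$, and its indicator coordinates are the monomials of degree $d$ in $z$. The first claim is \eqref{eq:decomp} for this set. For the second, replace a Gram matrix by its compression $Q$ to the corresponding space $\cH$. This does not change the function on $F$. The trace of $Q$ times the margin is at most $\langle Q,\hat Y\rangle\le\max_Ff$, where $\hat Y$ attains the margin. Merging repeated monomials changes the trace by a bounded factor.
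\end{proof}

\begin{remark}\label{rem:mobius}
The case of coordinatewise minimum on $\{0,1\}$ is already nontrivial. Let $X$ consist of the indicator vectors of the principal down-sets of a lattice with $n$ elements and M\"obius function $\mu$. The coordinates $x_c$ are linearly independent on $X$, and $\sum_c\mu(\hat0,c)x_c$ takes only the values $0$ and $1$. Thus \eqref{eq:decomp} gives $\sum_{c\ne\hat0}|\mu(\hat0,c)|\le2\kappa$. A polynomial bound on $\kappa$ would therefore bound the M\"obius function of every lattice by a polynomial in its size. Our bound $n^{O(\log^2n)}$ has the same form as the inclusion--exclusion bound in \cite{GMPST}.
\end{remark}

\subsection{Computing the Slater point}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
We first construct the expressions. By (F2), we can compute the graphs $G_{ij}$ and a solution witnessing each edge. The members of $\Theta$ are given by the congruences of the sets $D_i$ under $w$, and the graphs $G_{ij}$ show which of them coincide. Store $\pi\in M$ as $(\pi_1,\ldots,\pi_n)$. For fixed $i$ and $j$, start with the identity and the constant maps at the witnesses, and apply $w$ for as long as a new pair $(\pi_i,\pi_j)$ appears. After $O(1)$ steps we have one member of $M$ for every possible pair. This is all that Lemma~\ref{lem:select} requires. The sets $J$ in Lemma~\ref{lem:isolate} can be found by conditional expectations. Hence the expressions $\Pi_\alpha$ are computable in polynomial time. They can be applied in polynomial time to any rational $f\in E$ stored as tables $f_1,\ldots,f_n$, because $\pi^*$ acts on each table separately.

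Next, given an expression $\Phi$, a function $f\in E$ and a point $x\in X$, we can find $x'\in X$ with
\[
|(\Phi f)(x)|\le\wt(\Phi)\,|f(x')| .
\]
For $\Phi=\pi^*$, take $x'=\pi(x)$. Scalar factors are ignored. For a sum, treat each summand and keep the point with the largest $|f|$. For a product $\Phi_1\Phi_2$, first treat $(\Phi_1,\Phi_2f,x)$ to obtain $x''$, and then treat $(\Phi_2,f,x'')$. Each subexpression is visited once. Now $\Pi_\alpha f$ depends on one coordinate, so its largest absolute value is attained at a witness. Starting from these witnesses and using $\|f\|\le\sum_\alpha\|\Pi_\alpha f\|$, we obtain a polynomial-time routine that returns $x'\in X$ with $|f(x')|\ge\|f\|/\kappa$.

We finish with the exchange method for barycentric spanners \cite{AK}. Applying the routine to a nonzero $f\in E$ that vanishes at the points chosen so far produces $r$ independent points. Then apply it to each dual function $g_s$. If it returns $x'$ with $|g_s(x')|>2$, replace $x^s$ by $x'$. Every exchange more than doubles the integer $|\Delta|\le r!$, so there are polynomially many exchanges. At termination $K\le2\kappa$, and \eqref{eq:margin} proves the claim for a suitable $C_q$.
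\end{proof}

\subsection{Languages without a WNU polymorphism}\label{sec:lower}

A flat $0/1$ polytope cannot simply be encoded by (F3), since the auxiliary variables may give a bounded function a new representation with small coefficients. We prevent this by hiding the relevant bits from every individual constraint. The device is a version of the one-time truth tables used in secure computation \cite{IKMOP}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Let $G=\Z_2\times\Z_2\times\Z_3$. Define $\varphi:G\to\Z_2^3$ by letting $\varphi(h,h',s)$ be the cyclic shift by $s$ of $(h,1-h',1-h')$. For $m\ge2$, introduce bits $a_i,a_i'$ for $0\le i\le m$. For $0\le i<m$, introduce variables
\[
s_i,s_i'\in\Z_3,\qquad\tau_i,\tau_i':G\to\Z_2^3,\qquad o_i,o_i',\xi_i\in\Z_2^3 .
\]
Impose $a_m=a_m'$ and, for each $i<m$, the following six constraints:
\begin{align}
&\tau_i(g)+\tau_i'(g)=\varphi\big(g+(a_i',a_{i+1}',s_i')\big)\ \text{ for all }g\in G&&\text{(one constraint)},\label{c1}\\
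&o_i=\tau_i(a_i,a_{i+1},s_i),\qquad o_i'=\tau_i'(a_i,a_{i+1},s_i)&&\text{(two constraints)},\label{c2}\\
&\xi_{ij}=o_{ij}+o_{ij}',\qquad j=1,2,3&&\text{(three constraints)}.\label{c3}
\end{align}
Put $h_i:=(a_i+a_i')\bmod2$. These bits are not variables of the instance. Every solution has $h_m=0$ and $\xi_i=\varphi(h_i,h_{i+1},s_i+s_i')$. Reading bits as integers, we get
\begin{equation}\label{eq:tele}
\eta_i:=\xi_{i1}+\xi_{i2}+\xi_{i3}-2=h_i-2h_{i+1},\qquad f:=\sum_{i<m}2^i\eta_i=h_0\in\{0,1\}.
\end{equation}

Encode each variable by a bounded number of bits, using the three coordinates for elements of $\Z_2^3$. By (F3), replace each constraint by a fixed instance of $\Gamma$ with its own auxiliary variables. The resulting instance has $n=\Theta(m)$ variables and $O(m)$ constraints. Each of its solutions decodes to a solution of the system above. A decoded bit has the form $\sum_{a\in D^1}z_{ka}$, so $f$ is an affine function of $z$. Conversely, each solution of the system lifts to the instance. We represent bits by fixed elements of $D^0$ and $D^1$, and choose the auxiliary values of each constraint as a fixed function of the values in its scope.

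Fix $h\in\{0,1\}^{m+1}$ with $h_m=0$. Choose all $a_i,s_i,s_i',\tau_i$ independently and uniformly. Together with $h$, they determine a solution. The bits $a_i'$ are independent and uniform. Each of $\tau_i$ and $\tau_i'$, taken separately, is uniform and independent of $(a,a',s,s')$. Therefore the distribution on the scope of each constraint in \eqref{c1} and \eqref{c2}, and on $(a_m,a_m')$, does not depend on $h$. In \eqref{c3}, the bit $o_{ij}$ is uniform and independent of $\xi_{ij}$, and $\xi_{ij}=1$ with probability $(2+h_i-2h_{i+1})/3$. It follows that the mean of $z$ is
\begin{equation}\label{eq:mean}
z^0+\sum_{i<m}(h_i-2h_{i+1})\,\delta^i ,
\end{equation}
where $z^0$ and $\delta^i$ do not depend on $h$. The vector $\delta^i$ is supported on $\xi_{i1},\xi_{i2},\xi_{i3}$ and the auxiliary variables of their three constraints. These supports are disjoint for different $i$, and $\|\delta^i\|_2=O(1)$. Adding $\delta^i$ increases each $\xi_{ij}$ by $1/3$, and so increases $f$ by $2^i$.

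The point \eqref{eq:mean} is affine in $h$. It therefore lies in $\aff F$ for every real vector $h$ with $h_m=0$. Comparing $h=0$ with $h_i=2^{m-1-i}$ for $i<m$ shows that $(0,\delta^{m-1})\in\cH$. Let $u\in\cH$ represent $f$, so that $f(x)=u^T\tz(x)$ on $X$. Then $u^T(0,\delta^{m-1})=2^{m-1}$, and hence $\|u\|_2=\Omega(2^m)$. By \eqref{eq:tele}, $u^TYu\le1$ for every $Y\in\conv F_1$. Thus $\sigma(F)=O(4^{-m})$.

For the last claim, add the constraint $a_0=a_0'$. Now $f=0$ on $F$, and \eqref{eq:mean} applies with $h_0=h_m=0$. Hence $z^0+\sum_it_i\delta^i\in\aff F$ whenever $\sum_i2^it_i=0$. A valid equation in fewer than $m$ variables misses the support of some $\delta^i$. It holds at $z^0+\delta^0-2^{-i}\delta^i$, and therefore at $z^0+\delta^0$. But $f=1$ at this last point, so such equations do not define $\aff F$.
\end{proof}

\section{A Comparison with Affine FR}

Pairwise FR uses feasibility tests, whereas affine FR uses one LP. We now determine when an LP from the Sherali--Adams hierarchy is enough.

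A \emph{partial solution} on $U\subseteq[n]$ is an assignment to $U$ that satisfies all constraints whose scopes lie in $U$. Let $k$ be the largest arity in $\Gamma$, and let $t\ge k$. The level-$t$ LP has a probability distribution $\mu_U$ on the partial solutions on $U$ for each $|U|\le t$, and requires consistent marginals. Let $P_t$ be its projection to $z_{ia}=\mu_{\{i\}}(a)$. Then $F=P_t\cap\{0,1\}^{nq}$. Affine hulls commute with projections, so the single auxiliary LP of \cite{HY} determines $\aff P_t$.

The language has \emph{width} $\ell\ge k$ if an instance is feasible whenever there are nonempty sets $H_U$ of partial solutions, for $|U|\le\ell$, such that $H_U$ projects onto $H_{U'}$ for all $U'\subseteq U$. It has \emph{bounded width} if it has some width. We use two known results.
\begin{enumerate}
\item[(F4)] A language of bounded width has a WNU polymorphism \cite{LZ,MM}.
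\item[(F5)] If $\Gamma$ does not have bounded width, then for every $t$ it has an infeasible instance with $P_t\ne\emptyset$ \cite{TZ}.
\end{enumerate}

\begin{thm}\label{thm:lp}
The following statements are equivalent.
\begin{enumerate}
\item $\Gamma$ has bounded width.
\item For some $t\geq k$, every feasible instance satisfies $\aff P_t=\aff F$.
\item For some $t\geq k$, affine FR applied with $P_t$ restores Slater's condition for every SDP relaxation of every feasible instance.
\end{enumerate}
If $\Gamma$ has width $\ell$, then $t=\ell+2$ suffices, and the margin is at least $\exp(-C_q\log^3n)$.
\end{thm}

\begin{proof}
Statement 2 implies statement 3 by \cite[Lemma 4]{HY}. Conversely, all matrices in $L=\conv F_1$ have rank at most $r$. Statement 3 therefore forces $\dim P_t=\dim F$, which gives statement 2.

Suppose that $\Gamma$ has width $\ell$. Let $\mu$ be feasible at level $\ell+2$, and suppose that $\mu_{\{i,j\}}(a,b)>0$. Let $H_U$ consist of the restrictions to $U$ of those assignments in the support of $\mu_{U\cup\{i,j\}}$ that have $x_i=a$ and $x_j=b$. These sets satisfy the width condition for the instance with $x_i=a$ and $x_j=b$ added. Hence $(a,b)$ is an edge of $G_{ij}$. Thus every $\mu_{\{i,j\}}$ is supported on the edges of $G_{ij}$, and its marginals satisfy \eqref{eq:pair}. By (F4) and Theorem~\ref{thm:pair}, $P_{\ell+2}\subseteq\aff F$. The margin is given by Theorem~\ref{thm:main}.

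Suppose that $\Gamma$ does not have bounded width, and fix $t$. By (F5), take an infeasible instance with a level-$(t+k)$ solution $\mu$. After deleting constraints, we may assume that it is minimally infeasible. Choose a constraint, and condition $\mu$ on an assignment of positive probability to its scope. This gives a level-$t$ solution $\mu'$. Delete the chosen constraint, and fix the variables in its scope to the chosen values, one at a time. The first instance in this sequence is feasible, the last is infeasible, and $\mu'$ is a level-$t$ solution of all of them. Consider the last feasible one, and let $x_i=a$ be the next fixing. Then $z_{ia}=0$ on $F$, while $\mu'$ has $z_{ia}=1$. So statement 2 fails.
\end{proof}

\begin{remark}
The small margin in Theorem~\ref{thm:main}(3) occurs for a standard relaxation of polynomial size. Let $L$ consist of the second-moment matrices of the level-$t$ LP. Choose a constant $t$ large enough to cover the constraints \eqref{c1}--\eqref{c3} for any two indices and the constraint $a_m=a_m'$, with their auxiliary variables. The LP then gives $\eta_i\eta_j$ the same expectation as $(h_i-2h_{i+1})(h_j-2h_{j+1})$. Summing with weights $2^{i+j}$ gives $u^TYu\le1$ on the reduced relaxation, which is all that the proof uses.
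\end{remark}

Table~\ref{tab} summarizes the three cases. The NP-hardness entry follows from (F3), since deciding whether $F$ is empty is then NP-hard.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
Language & Variables per equation & Finding $\aff F$ & Worst-case margin\\\hline
Bounded width & at most $2$ & One LP & $\ge\exp(-O(\log^3n))$\\\hline
WNU, unbounded width & at most $2$ & $O(n^2)$ feasibility tests & $\ge\exp(-O(\log^3n))$\\\hline
No WNU & $\Omega(n)$ & NP-hard & $\le2^{-\Omega(n)}$\\\hline
\end{tabular}
\caption{Facial reduction to $\aff F$ for a fixed constraint language}\label{tab}
\end{table}

\section{Conclusion}

We classified constraint languages by the Slater margin that facial reduction guarantees. The margin is at least inverse quasi-polynomial when the language has a WNU polymorphism, and it can be exponentially small otherwise. In the first case, a sparse reduced formulation and a Slater point with this margin can be found in polynomial time. Affine FR at a fixed Sherali--Adams level reaches the same face exactly for languages of bounded width.

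These bounds are asymptotic, and the constants $C_q$ obtained from the proof are large. They concern the semidefinite cone, and do not control the conditioning of the linear constraints that describe $L$. We have not determined whether the margin in the WNU case is always inverse polynomial.

\end{document}
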